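# The Minimax Regret of First-Order Online Convex Optimization on Every Hadamard Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Hadamard manifold, a learner that sees whole loss functions can guarantee regret $O(DL\sqrt T)$. The known guarantee from subgradients is $O(DL\sqrt{\zeta T})$, where $\zeta$ depends on a curvature bound. Fukushima, Hirai and Ito (2026) asked which geometric properties govern the complexity of this problem, and conjectured that no first-order algorithm avoids the factor $\sqrt\zeta$. We determine the first-order minimax regret on every compact convex subset $\mathcal K$ of every Hadamard manifold. Once $T$ exceeds an explicit polynomial in $\zeta$ and the dimension, it is $\Theta(L\,\Gamma(\mathcal K)\sqrt T)$ with universal constants, where $\Gamma(\mathcal K)$ is an invariant defined through barycenters. Neither randomization nor higher derivatives improve this rate.

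We then evaluate $\Gamma$. The conjectured bound holds for balls under pinched negative curvature in every dimension $n\ge2$. On a surface of total absolute curvature $\omega$, first-order feedback costs a worst-case factor $\Theta(\sqrt{\log(2+\omega)})$. On some subsets of the hyperbolic plane, gradient descent is worse than another first-order algorithm by the full factor $\sqrt\zeta$. Finally, we find the rates for large Schatten balls of positive definite matrices and for their analogues in products of hyperbolic planes. These rates differ polynomially, although the diameters and curvature bounds agree up to constants.

## 1 INTRODUCTION

In Online Convex Optimization (OCO), a learner repeatedly picks a point $x_t$ of a convex set $\mathcal K$, pays a convex loss $f_t(x_t)$, and tries to control the regret

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{Reg}_T=\max_{u\in\mathcal K}\mathrm{Reg}_T(u).$$

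For $L$-Lipschitz losses on a Euclidean set of diameter $D$, the minimax regret is $\Theta(DL\sqrt T)$ (Zinkevich, 2003; Hazan, 2016). This holds for each feasible set, whether the learner sees the entire loss or a single subgradient.

For geodesically convex losses on a Hadamard manifold, the full-information rate is still $\Theta(DL\sqrt T)$ (Wang et al., 2023; Roux et al., 2025; Fukushima et al., 2026). With subgradients alone, Riemannian Online Gradient Descent (R-OGD) achieves $O(DL\sqrt{\zeta T})$ (Wang et al., 2023). Fukushima et al. (2026) showed that this analysis of R-OGD is tight and conjectured the same lower bound for all first-order algorithms. Their guiding question was which properties of a manifold characterize the difficulty of learning on it. A worst-case bound over all manifolds with a given $\zeta$ cannot settle that question, so we study it in the following form.

**Research Question:** *Given one feasible set in one Hadamard manifold, what is the smallest regret that can be guaranteed from first-order feedback?*

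Recent offline results cover one case. Criscitiello (2026) and Wu et al. (2026) proved that the subgradient method is optimal among deterministic methods on hyperbolic balls whose dimension is proportional to the number of queries. Playing their hard function in every round gives the conjectured regret bound in that setting. Their constructions rely on constant curvature. For a general feasible set, to our knowledge, the whole range between $DL\sqrt T$ and $DL\sqrt{\zeta T}$ has remained open.

### 1.1 Contributions

Our first contribution answers the question up to universal constants. We attach to $\mathcal K$ a length $\Gamma(\mathcal K)$, its *barycentric radius*, which in Euclidean space is the circumradius. In dimension $n$, for all $T\ge n\zeta^2(\zeta+\log n)$, the first-order minimax regret is

$$\Theta\big(L\,\Gamma(\mathcal K)\sqrt T\big).$$

A deterministic version of Follow-the-Regularized-Leader (FTRL) attains the upper bound. The lower bound applies even to randomized learners that see the germ of each loss at the point played. As in Fukushima et al. (2026), the adversary sees $x_t$ before choosing $f_t$.

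Our second contribution is to compute $\Gamma$ in several geometries. Table 1 gives examples.

**Table 1:** First-order minimax regret divided by $L\sqrt T$, up to universal constants. The last two rows take $R\ge Cm^{1/3}\log m$. The entry marked † was known for deterministic learners in dimension $n=\Omega(T)$.

| Feasible set | General lower bound | General R-OGD bound | This paper (tight) |
|---|---|---|---|
| Arbitrary | $D$ | $D\sqrt\zeta$ | $\Gamma(\mathcal K)$ |
| Ball in $\mathbb H^n$, $n\ge2$ | $D$ | $D\sqrt\zeta$ | $D\sqrt\zeta$ † |
| Unit tube in $\mathbb H^2$ | $D$ | $D^{3/2}$ | $D$ |
| $\ell_3$ ball of radius $R$ in $(\mathbb H^2)^m$ | $m^{1/6}R$ | $m^{1/4}R^{3/2}$ | $R^{3/2}$ |
| Schatten-3 ball of radius $R$ in $\mathbb S^m_{++}$ | $m^{1/6}R$ | $m^{1/4}R^{3/2}$ | $m^{1/6}R^{3/2}$ |

Three contrasts with Euclidean OCO follow.

- First-order feedback costs a factor $\Theta(\Gamma(\mathcal K)/D)$ relative to full information. On a surface, this factor is bounded over all feasible sets exactly when the total curvature is finite.
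- Gradient descent is not optimal on every feasible set, even among first-order algorithms.
- Diameter and curvature bounds do not determine the regret, even for natural subsets of symmetric spaces.

### 1.2 Related Work

The curvature factor $\zeta$ goes back to Zhang and Sra (2016). Wang and Shi (2026) survey its role in online learning. It disappears under the stronger assumption of horospherical convexity (Sahinoglu and Shahrampour, 2025). Paris (2020) predicts with barycenters of exponential weights under full information. Our algorithm also plays barycenters, but uses only subgradients and a different regularizer.

Hamilton and Moitra (2021) derived lower bounds for noisy oracles from the volume growth of the hyperbolic plane, and Criscitiello and Boumal (2022) developed packing arguments for exact oracles. The lower bounds in Section 5.1 follow this line. Criscitiello and Boumal (2023, Proposition 35) showed that the subgradient inequality can be made tight at any prescribed point. Fukushima et al. (2026) used this to reduce first-order regret to a game with nonconvex surrogate losses. Our Lemma 2 is a variant that hides the comparator from the whole germ. It uses inf-convolution (Azagra and Ferrera, 2006), as do Wu et al. (2026).

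In Banach spaces, regret is characterized by martingale type (Sridharan and Tewari, 2010; Srebro et al., 2011). Building a regularizer from extremal martingales is an idea of Pisier (1975), related to Burkholder's method (Foster et al., 2018). Gradually revealing a hidden state is standard in games of incomplete information (Aumann and Maschler, 1995; De Meyer, 2010). We use both ideas. The additional difficulty on a manifold is that the available surrogate losses depend on where the learner plays. In particular, their sequential Rademacher complexity (Rakhlin et al., 2015) can greatly overestimate the regret; see Remark 1.

## 2 PRELIMINARIES

Let $\mathcal M$ be a Hadamard manifold with sectional curvature in $[\kappa,0]$, and write $\log_x=\exp_x^{-1}$. A set is *g-convex* if it contains the geodesic between any two of its points. A function is *g-convex* if it is convex along geodesics. Put

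$$\zeta(\kappa,r)=\sqrt{|\kappa|}\,r\coth\big(\sqrt{|\kappa|}\,r\big),$$

with value $1$ when $\kappa r=0$. Then $\max\{1,\sqrt{|\kappa|}r\}\le\zeta(\kappa,r)\le1+\sqrt{|\kappa|}r$ and $\zeta(\kappa,2r)\le2\zeta(\kappa,r)$. We use three standard facts (Bačák, 2014; Zhang and Sra, 2016).

- **(G1)** The distance $d$ is jointly convex, and $u\mapsto\log_xu$ is $1$-Lipschitz.
- **(G2)** At $x$, the function $\frac12d^2(\cdot,u)$ has gradient $-\log_xu$, and its Hessian has eigenvalues in $[1,\zeta(\kappa,d(x,u))]$.
- **(G3)** $d^2(\exp_x\xi,u)\le d^2(x,u)-2\langle\xi,\log_xu\rangle+\zeta(\kappa,d(x,u))\|\xi\|^2$.

Let $\mathcal P(\mathcal K)$ denote the finitely supported probability measures on a compact g-convex set $\mathcal K$. For a finitely supported signed measure $\mu$, let $\|\mu\|_1=\sum_u|\mu(u)|$ and

$$v_\mu(x)=\int\log_xu\,d\mu(u),\qquad F_\mu(x)=\int d^2(x,u)\,d\mu(u).$$

For $\mu\in\mathcal P(\mathcal K)$, the function $F_\mu$ has a unique minimizer $b_\mu\in\mathcal K$, the *barycenter*. Its minimum $V(\mu)$ is the *variance* (Sturm, 2003). By (G2),

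$$v_\mu(b_\mu)=0,\qquad d(x,b_\mu)\le\|v_\mu(x)\|,\qquad F_\mu(x)\ge V(\mu)+d^2(x,b_\mu).\tag{1}$$

By Pinsker's inequality, the Shannon entropy $H$ satisfies

$$H\big(\tfrac{\mu+\nu}2\big)\ge\tfrac12H(\mu)+\tfrac12H(\nu)+\tfrac18\|\mu-\nu\|_1^2.\tag{2}$$

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 3 PROBLEM SETTINGS

The learner knows $\mathcal M$, $\mathcal K$, $L$ and $T$. In round $t$ it picks $x_t\in\mathcal K$, possibly at random. The adversary sees $x_t$ and picks $f_t$. Under *first-order feedback*, the learner receives $f_t(x_t)$ and a vector $g_t$ with $\|g_t\|\le L$ such that

$$f_t(x_t)-f_t(u)\le\langle-g_t,\log_{x_t}u\rangle\qquad(u\in\mathcal K).\tag{3}$$

Under *local feedback*, it also receives the germ of $f_t$ at $x_t$, and hence all derivatives that exist there.

**Assumption 1.** *Every loss is g-convex and $L$-Lipschitz.*

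**Assumption 2.** *$\mathcal K$ is compact and g-convex, with diameter $D>0$.*

**Assumption 3.** *$\mathcal M$ is an $n$-dimensional Hadamard manifold with sectional curvature at least $\kappa$.*

Our general results use the curvature bound only within distance $D$ of $\mathcal K$. Some such bound always holds, so no Hadamard manifold is excluded.

Write $\zeta=\zeta(\kappa,D)$. Let $\mathcal R_T(\mathcal K)$ be the infimum over first-order learners of the supremum over adversaries of $\mathbb E\,\mathrm{Reg}_T$. In all proofs we take $L=1$.

Let $N(r)$ be the largest number of points of $\mathcal K$ at mutual distances greater than $r$. For $p\in\mathcal K$, Rauch comparison shows that $\exp_p$ is $e^\zeta$-Lipschitz on the tangent ball of radius $D$. The Euclidean packing bound therefore gives

$$\log N(r)\le n\big(\zeta+\log(3D/r)\big)\qquad(0<r\le D).\tag{4}$$

## 4 CHARACTERIZATION OF THE MINIMAX REGRET

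### 4.1 The Barycentric Radius

Suppose the comparator has law $\mu$. By (3), a learner at $x$ risks an expected regret of $\|v_\mu(x)\|$ in one round. The following quantity measures the risk that remains when one point must serve two possible laws:

$$\Delta(\mu,\nu)^2=\min_{x\in\mathcal M}\frac{\|v_\mu(x)\|^2+\|v_\nu(x)\|^2}{2}.$$

The minimum exists by (1).

**Definition 1.** A *tree* of depth $k$ is a family $\mu_w\in\mathcal P(\mathcal K)$, indexed by the words $w$ of length at most $k$ in the letters $+,-$, such that $\mu_w=\frac12(\mu_{w+}+\mu_{w-})$ for $|w|<k$. Its *energy* is

$$\sum_{|w|<k}2^{-|w|}\Delta_w^2,\qquad\text{where }\Delta_w=\Delta(\mu_{w+},\mu_{w-}).$$

The *barycentric radius* $\Gamma(\mathcal K)$ is the square root of the supremum of the energies of all finite trees.

In Euclidean space, $\Delta(\mu,\nu)=\frac12\|b_\mu-b_\nu\|$. The energy then telescopes to a difference of variances, and $\Gamma$ is the circumradius. On a curved space, a split can contribute much more energy than the variance it removes.

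**Proposition 1.** *We have $D/2\le\Gamma(\mathcal K)\le D\sqrt\zeta$. Moreover, $\Gamma$ is monotone under inclusion, and $\Gamma(\mathcal K_1\times\mathcal K_2)^2=\Gamma(\mathcal K_1)^2+\Gamma(\mathcal K_2)^2$ in a Riemannian product.*

Our main result is the following.

**Theorem 1.** *Under Assumptions 1, 2 and 3, for every $T\ge T_0:=n\zeta^2(\zeta+\log n)$,*

$$c\,L\,\Gamma(\mathcal K)\sqrt T\le\mathcal R_T(\mathcal K)\le C\,L\,\Gamma(\mathcal K)\sqrt T.$$

*The same bounds hold for deterministic learners, and under local feedback.*

Since $\log T_0\le C(\zeta+\log n)$ and $T_0\log(T/T_0)\le T$, we have

$$n\zeta^2(\zeta+\log3T)\le CT\qquad(T\ge T_0).\tag{5}$$

Theorem 1 thus follows from Theorems 2 and 3 below. We abbreviate $\Gamma=\Gamma(\mathcal K)$. Proofs not given in the main text are in the appendices.

### 4.2 Regret Upper Bound for Barycentric FTRL

The surrogate $u\mapsto\langle g_t,\log_{x_t}u\rangle$ need not be g-convex, which led Fukushima et al. (2026) to run FTRL on the true losses. Its integral against a measure, however, is linear in the measure. We therefore run FTRL over measures.

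Let $\mathcal A\subset\mathcal K$ be a $(D/T)$-net with $|\mathcal A|\le N(D/T)$. For $\mu\in\mathcal P(\mathcal A)$, let $G_0(\mu)$ be the supremum of the energies of trees with root $\mu$. Let $G$ be the upper semicontinuous envelope of $G_0$ on the simplex $\mathcal P(\mathcal A)$.

> **Algorithm 1** Barycentric FTRL
>
> **Require:** $\eta=\Gamma/\sqrt{T+9\zeta^2\log|\mathcal A|}$ and $\Psi=G+9\eta^2\zeta^2H$.
>
> **For** $t=1,\dots,T$:
> 1. Choose $\mu_t\in\mathcal P(\mathcal A)$ maximizing $J_{t-1}(\mu):=\Psi(\mu)-\frac\eta L\sum_{s<t}\langle g_s,v_\mu(x_s)\rangle$.
> 2. Play $x_t=b_{\mu_t}$ and receive $g_t$.

**Theorem 2.** *Under Assumptions 1, 2 and 3, for every $T\ge1$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le2L\Gamma\sqrt{T+9n\zeta^2(\zeta+\log3T)}+LD.$$

The regularizer $G$ controls $\Delta(\mu_t,\mu_{t+1})$, whereas the regret depends on $\|v_{\mu_{t+1}}(x_t)\|$. These two quantities are comparable when consecutive measures are close in $\ell_1$. The small entropy term enforces this.

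**Lemma 1.** *We have $0\le G\le\Gamma^2$. For all $\mu,\nu\in\mathcal P(\mathcal A)$,*

$$G\big(\tfrac{\mu+\nu}2\big)\ge\tfrac12G(\mu)+\tfrac12G(\nu)+\Delta(\mu,\nu)^2,\tag{6}$$

$$\|v_\nu(b_\mu)\|\le\big(2+3\zeta\|\mu-\nu\|_1\big)\Delta(\mu,\nu).\tag{7}$$

*Proof of Theorem 2.* Put $\Delta=\Delta(\mu_t,\mu_{t+1})$ and $\delta=\|\mu_t-\mu_{t+1}\|_1$. Compare the maximizer $\mu_t$ with $\frac12(\mu_t+\mu_{t+1})$. By (2) and (6),

$$J_{t-1}(\mu_{t+1})\le J_{t-1}(\mu_t)-2\Delta^2-\tfrac94\eta^2\zeta^2\delta^2.$$

Together with (7), this gives

$$\begin{aligned}\max J_t-\max J_{t-1}&\le\eta(2+3\zeta\delta)\Delta-2\Delta^2-\tfrac94\eta^2\zeta^2\delta^2\\&\le\tfrac18\eta^2(2+3\zeta\delta)^2-\tfrac94\eta^2\zeta^2\delta^2\le\eta^2.\end{aligned}$$

Sum over $t$ and evaluate $J_T$ at the point mass on $a\in\mathcal A$. Since $\Psi\ge0$,

$$\eta\sum_{t=1}^T\langle-g_t,\log_{x_t}a\rangle\le\Gamma^2+9\eta^2\zeta^2\log|\mathcal A|+\eta^2T=2\Gamma^2.$$

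By (G1), replacing $u\in\mathcal K$ with a nearest net point changes the sum by at most $D$. Now apply (3) and (4). ∎

### 4.3 Regret Lower Bound for All Algorithms

**Theorem 3.** *Suppose Assumptions 2 and 3 hold and $T\ge T_0$. For every randomized learner with local feedback, some adversary satisfying Assumption 1 forces $\mathbb E\,\mathrm{Reg}_T\ge cL\Gamma\sqrt T$.*

The first ingredient makes (3) almost tight without disclosing the comparator.

**Lemma 2.** *For each $\varepsilon>0$ there is $\rho>0$ with the following property. For all $x,u\in\mathcal K$ and every unit vector $g\in T_x\mathcal M$, there is a g-convex $1$-Lipschitz function $f$ on $\mathcal M$ such that*

$$f(x)-f(u)\ge\langle-g,\log_xu\rangle-\varepsilon,$$

*and $f=d(\cdot,\exp_x(-\rho g))$ on a neighborhood of $x$ that does not depend on $u$. In particular, $\nabla f(x)=g$.*

The adversary draws a comparator from a tree of nearly maximal energy and reveals the path to it continuously. In round $t$, it reveals just enough for the conditional law $\mu$ to satisfy $\|v_\mu(x_t)\|\ge\alpha$, where $\alpha\asymp\Gamma/\sqrt T$. Lemma 2 converts this into regret of order $\alpha$.

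We must show that the tree can last $T$ rounds. Measured from $x_t$, a round uses at most $\alpha^2$ of expected quadratic variation. The energy, however, is controlled by measurements from the moving barycenter. The next lemma bounds the total discrepancy, regardless of the depth of the tree. Define

$$\|\nu\|_{(a)}=\sup\Big\{\int h\,d\nu:\ h:\mathcal K\to[-a,a]\text{ is $1$-Lipschitz}\Big\}.$$

**Lemma 3.** *For every tree and every $a>0$, the measures $\nu_w=\frac12(\mu_{w+}-\mu_{w-})$ satisfy*

$$\Big(\sum_w2^{-|w|}\|\nu_w\|_{(a)}^2\Big)^{1/2}\le12\int_0^a\sqrt{\log N(r)}\,dr.$$

We apply this with $a=\zeta\alpha$, which tends to zero as $T$ grows. This is why dimension and curvature enter $T_0$ but not the constants of Theorem 1.

## 5 EVALUATION OF THE BARYCENTRIC RADIUS

### 5.1 Negative Curvature and Surfaces

Packing numbers give a first estimate.

**Proposition 2.** *Under Assumptions 2 and 3,*

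$$\frac c{\sqrt n}\sup_{r>0}r\sqrt{\log N(r)}\le\Gamma(\mathcal K)\le12\int_0^D\sqrt{\log N(r)}\,dr.$$

For a negatively curved ball, the dimension cancels from the left side. This yields the conjecture of Fukushima et al. (2026), with a shorter required horizon than $T_0$.

**Theorem 4.** *Suppose $n\ge2$, all sectional curvatures are at most $\bar\kappa\le0$, and $\mathcal K$ is a ball. Put $\bar\zeta=\zeta(\bar\kappa,D)$. Then $\Gamma(\mathcal K)\ge cD\sqrt{\bar\zeta}$, and*

$$\mathcal R_T(\mathcal K)\ge cDL\sqrt{\bar\zeta T}\qquad\text{for all }T\ge n\bar\zeta.$$

When the curvature varies, a pointwise bound can be very misleading. In dimension two, the relevant parameter is the integral of the curvature.

**Theorem 5.** *Let $\mathcal M$ be a Hadamard surface with total absolute Gaussian curvature $\omega\in[0,\infty]$. Taking the supremum over all feasible sets,*

$$\sup_{\mathcal K}\frac{\Gamma(\mathcal K)}{\operatorname{diam}\mathcal K}\asymp\sqrt{\log(2+\omega)}.$$

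The shape of the feasible set matters even in constant curvature. From now on, $\mathbb H^2$ has curvature $-1$.

**Corollary 1.** *Let $\mathcal K$ be the closed $1$-neighborhood of a geodesic segment in $\mathbb H^2$, and let $T\ge T_0$. Algorithm 1 has regret $O(DL\sqrt T)$. For every predetermined step-size schedule, R-OGD has worst-case regret $\Omega(DL\sqrt{\zeta T})$ from some initial point.*

### 5.2 Products and Positive Definite Matrices

In high dimension, both sides of Proposition 2 can be loose, and we work directly with trees. Consider two manifolds, each with a vector $\lambda(x)\in\mathbb R^m$ whose Euclidean norm is the distance from a base point.

- On $(\mathbb H^2)^m$, let $\lambda_i(x)=d(o,x_i)$ for a fixed $o\in\mathbb H^2$.
- On the positive definite matrices $\mathbb S^m_{++}$, with $d(x,u)=\|\log(x^{-1/2}ux^{-1/2})\|_F$, let $\lambda(x)$ list the eigenvalues of $\log x$.

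For $2\le p\le\infty$, put $\mathcal K_{p,R}=\{x:\|\lambda(x)\|_p\le R\}$. In both spaces this set is g-convex, with $D=2m^{1/2-1/p}R$, and $\zeta\asymp D$ when $R\ge1$.

**Theorem 6.** *There is a universal $C_0$ such that, for $m\ge2$, $2\le p\le\infty$ and $R\ge C_0m^{1/p}\log m$,*

$$\Gamma(\mathcal K_{p,R})^2\asymp\begin{cases}m^{\max\{0,\,1-3/p\}}R^3&\text{in }(\mathbb H^2)^m,\\[2pt] m^{1-2/p}R^3&\text{in }\mathbb S^m_{++}.\end{cases}$$

In the product, each factor pays only for its own radius, and the energy is governed by $\sum_i\lambda_i^3$. For matrices, a single large eigenvalue can be coupled to each of the others in turn. The energy is then of order $\|\lambda\|_\infty\|\lambda\|_2^2$.

**Remark 1.** Take $p=2$ and $R=C_0\log m$ in $\mathbb S^m_{++}$. For $T\ge T_0$, the minimax regret is $\Theta(LR^{3/2}\sqrt T)$. Yet the surrogate losses, with arbitrary base points in $\mathcal K$, have Rademacher complexity $\Omega(LR\sqrt{mT})$ (Appendix D.4). Ignoring the learner's control of the base point thus loses a factor of at least $c\sqrt{m/\log m}$.

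## 6 CONCLUSION AND DISCUSSION

On a Hadamard manifold, the diameter determines the regret under full information, and the barycentric radius determines it under first-order feedback. The gap persists when the learner sees entire germs, so it is caused by the locality of the feedback.

The characterization has three limitations. It requires $T\ge T_0$. Algorithm 1 establishes what is achievable from the feedback, and we make no claim that it is computationally efficient. Finally, the lower bound for randomized learners uses the adversary's knowledge of $x_t$; for deterministic learners this is no restriction. A natural next problem is to attain the rate $L\Gamma(\mathcal K)\sqrt T$ efficiently on sets where R-OGD falls short.

# Supplementary Materials

## A PROOF OF PROPOSITION 1 AND LEMMA 1

*Proof of Proposition 1.* For point masses at two points at distance $D$, we have $\Delta=D/2$. A tree of depth one thus gives $\Gamma\ge D/2$.

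For the upper bound, define the *variance drop* at a node by

$$\theta_w=V(\mu_w)-\tfrac12V(\mu_{w+})-\tfrac12V(\mu_{w-})\ge0.$$

These drops telescope, so $\sum_w2^{-|w|}\theta_w\le V(\mu_\emptyset)\le D^2$. Let $b=b_{\mu_w}$. Suppose $h>0$ satisfies, for both children $\mu=\mu_{w\pm}$,

$$F_\mu(\exp_b\xi)\le F_\mu(b)-2\langle\xi,v_\mu(b)\rangle+h\|\xi\|^2\quad\text{at }\xi=v_\mu(b)/h.\tag{8}$$

Then $\|v_\mu(b)\|^2\le h(F_\mu(b)-V(\mu))$. Averaging over the children gives

$$\Delta_w^2\le h\,\theta_w.\tag{9}$$

By (G3), we may take $h=\zeta$. Hence $\Gamma^2\le\zeta D^2$.

Monotonicity is immediate from the definition. In a product, the components of $v_\mu$ depend only on the corresponding marginals and coordinates. So $\Delta^2$ is the sum of its values on the marginals, and the energy of a tree is the sum of the energies of its marginal trees. Conversely, given one tree in each factor, start from the product of their roots and split the two factors one after the other. Since $\Delta(\mu,\mu)=0$, the energies add. ∎

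*Proof of Lemma 1.* Let $b=b_\mu$, and let $x$ attain $\Delta=\Delta(\mu,\nu)$. By (1), and by comparing $x$ with $b$,

$$d(x,b)\le\|v_\mu(x)\|\le\sqrt2\Delta\le\|v_\nu(b)\|\le D.$$

The segment from $x$ to $b$ therefore stays within $2D$ of every $u\in\mathcal K$. If $P$ is parallel transport along it, (G2) gives $\|\log_bu-P\log_xu\|\le2\zeta d(x,b)$. Consequently,

$$\|v_\nu(b)\|=\|v_{\nu-\mu}(b)\|\le\|v_{\nu-\mu}(x)\|+2\sqrt2\,\zeta\Delta\|\mu-\nu\|_1.$$

As $\|v_{\nu-\mu}(x)\|\le2\Delta$, this proves (7). The argument also confines the minimizer $x$ to a fixed compact set, so $\Delta$ is continuous on $\mathcal P(\mathcal A)^2$.

Given trees rooted at $\mu$ and $\nu$, pad them to equal depth with trivial splits and join them under the root $\frac12(\mu+\nu)$. This proves (6) for $G_0$. By continuity of $\Delta$, the inequality passes to $G$, as do the bounds $0\le G_0\le\Gamma^2$. ∎

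## B PROOF OF THEOREM 3

*Proof of Lemma 2.* Let $y=\exp_x(-\rho g)$, and put $e_z=\log_yz/d(y,z)$ for $z\ne y$. As $\rho\to0$, the quantity $\langle e_x,\log_yu\rangle$ tends to $\langle g,\log_xu\rangle$ uniformly in $x,g,u$. So for small $\rho$ there is a neighborhood $O$ of $x$ with

$$\langle e_z,\log_yu\rangle\le a_u:=\langle g,\log_xu\rangle+\varepsilon\qquad(z\in O,\ u\in\mathcal K).$$

Let $\gamma:[0,1]\to\mathcal M$ be the geodesic from $y$ to $u$, and define

$$f(z)=\min_{0\le s\le1}\{d(z,\gamma(s))+sa_u\}.$$

This function is $1$-Lipschitz. It is g-convex because it is a partial minimum of a jointly convex function. For $z\in O$, (G1) gives

$$d(z,\gamma(s))\ge\langle e_z,\log_yz-s\log_yu\rangle\ge d(z,y)-sa_u.$$

Thus $f=d(\cdot,y)$ on $O$. Finally, $f(x)=\rho\ge0$ and $f(u)\le a_u$. ∎

*Proof of Lemma 3.* We use chaining (Dudley, 1967). If a map $\pi$ on $\mathcal K$ takes at most $M$ values, then applying (2) to the image measures and telescoping gives

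$$\sum_w2^{-|w|}\|\pi_\#\nu_w\|_1^2\le2\log M.$$

Put $r_j=a2^{-j}$. Let $p_j$ send each point to a nearest point of an $r_j$-net of size at most $N(r_j)$. Set $\pi_0=p_0$ and $\pi_j=(p_j,p_{j-1})$, so that $\pi_j$ takes at most $N(r_j)^2$ values. Every admissible $h$ can be written as

$$h=h\circ p_0+\sum_{j\ge1}(h\circ p_j-h\circ p_{j-1}).$$

The $j$th term is a function of $\pi_j$ bounded by $3r_j$. Hence $\|\nu\|_{(a)}\le3\sum_jr_j\|(\pi_j)_\#\nu\|_1$. By Minkowski's inequality, the left side of the lemma is at most

$$6\sum_{j\ge0}r_j\sqrt{\log N(r_j)}\le12\int_0^a\sqrt{\log N(r)}\,dr.\qquad∎$$

*Proof of Theorem 3.* Fix a tree of depth $k$ with energy $\mathcal E\ge\Gamma^2/2$.

**Step 1: Continuous revelation.** Let $B$ be a standard Brownian motion. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|B_s-B_{\tau_i}|=1$. The signs of the first $i$ increments form a uniform word $w_i$. The durations $\tau_{i+1}-\tau_i$ are independent of each other and of the signs. They have mean $1$ and second moment $5/3$.

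Write $\tau=\tau_k$. For $\tau_i\le s<\tau_{i+1}$, put

$$\nu_s=\nu_{w_i},\qquad\mu_s=\mu_{w_i}+(B_s-B_{\tau_i})\nu_{w_i},\qquad b_s=b_{\mu_s},$$

and put $\mu_\tau=\mu_{w_k}$. This is a continuous martingale of probability measures, with $d\mu_s=\nu_s\,dB_s$.

Given $B$, draw the comparator $U$ from $\mu_\tau$. Let $\mathcal F_s$ be the Brownian filtration enlarged by the learner's independent random seed. For every stopping time $\sigma\le\tau$, the law of $U$ given $\mathcal F_\sigma$ is $\mu_\sigma$.

**Step 2: The available quadratic variation.** Define

$$Q=\int_0^\tau\|v_{\nu_s}(b_s)\|^2\,ds.$$

Fix $s\in[\tau_i,\tau_{i+1})$ and put $\beta=B_s-B_{\tau_i}$. Since $v_{\mu_s}(b_s)=0$, we have $v_{\mu_{w_i\pm}}(b_s)=(\pm1-\beta)v_{\nu_s}(b_s)$. Hence $\Delta_{w_i}^2\le2\|v_{\nu_s}(b_s)\|^2$, and

$$2Q\ge S:=\sum_{i<k}\Delta_{w_i}^2(\tau_{i+1}-\tau_i).$$

We have $\mathbb ES=\mathcal E$. Every subtree has energy at most $\Gamma^2$, so

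$$\mathbb ES^2\le\frac{10}3\,\mathbb E\sum_i\Delta_{w_i}^2\,\mathbb E\Big[\sum_{j\ge i}\Delta_{w_j}^2\,\Big|\,w_i\Big]\le\frac{10}3\Gamma^2\mathcal E\le\frac{20}3\mathcal E^2.$$

The Paley–Zygmund inequality now gives

$$\mathbb P(Q\ge\Gamma^2/8)\ge\mathbb P(S\ge\mathcal E/2)\ge3/80.\tag{10}$$

**Step 3: The adversary.** Let $\alpha=c_0\Gamma/\sqrt T$, with $c_0\in(0,1)$ fixed below. The adversary samples $B$ and $U$ in advance and sets $\sigma_0=0$. After seeing $x_t$, it computes

$$\sigma_t=\tau\wedge\inf\{s\in[\sigma_{t-1},\tau]:\|v_{\mu_s}(x_t)\|\ge\alpha\}.$$

If $\sigma_t=\tau$, it plays $f_t=0$. Otherwise it plays the function of Lemma 2 with $x=x_t$, $u=U$, $\varepsilon=\alpha/2$ and

$$g=-v_{\mu_{\sigma_t}}(x_t)/\|v_{\mu_{\sigma_t}}(x_t)\|.$$

The germ of this function depends only on $x_t$ and $g$. By induction, $\sigma_t$ is a stopping time and $x_{t+1}$ is $\mathcal F_{\sigma_t}$-measurable. Conditioning round $t$ on $\mathcal F_{\sigma_t}$ gives

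$$\mathbb E\,\mathrm{Reg}_T(U)\ge\frac\alpha2\sum_{t=1}^T\mathbb P(\sigma_t<\tau)\ge\frac{\alpha T}2\,\mathbb P(\sigma_T<\tau).\tag{11}$$

**Step 4: The tree lasts $T$ rounds with constant probability.** Either $\sigma_t=\sigma_{t-1}$, or $\|v_{\mu_s}(x_t)\|\le\alpha$ throughout $[\sigma_{t-1},\sigma_t]$. Itô's formula therefore gives

$$\mathbb E\int_{\sigma_{t-1}}^{\sigma_t}\|v_{\nu_s}(x_t)\|^2ds=\mathbb E\big[\|v_{\mu_{\sigma_t}}(x_t)\|^2-\|v_{\mu_{\sigma_{t-1}}}(x_t)\|^2\big]\le\alpha^2.$$

For $\sigma_{t-1}\le s<\sigma_t$, (1) implies $d(x_t,b_s)\le\alpha$. Let $P$ be parallel transport from $x_t$ to $b_s$. By (G1) and (G2), the map $u\mapsto\log_{b_s}u-P\log_{x_t}u$ is $2$-Lipschitz and has norm at most $a:=\zeta\alpha$ on $\mathcal K$. Testing against unit vectors yields

$$\|v_{\nu_s}(b_s)\|\le\|v_{\nu_s}(x_t)\|+2\|\nu_s\|_{(a)}.$$

Also, $\mathbb E\int_0^\tau\|\nu_s\|_{(a)}^2ds=\sum_w2^{-|w|}\|\nu_w\|_{(a)}^2$. Minkowski's inequality and Lemma 3 give

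$$\big(\mathbb E[Q\,\mathbf 1_{\sigma_T=\tau}]\big)^{1/2}\le\alpha\sqrt T+24\int_0^a\sqrt{\log N(r)}\,dr.$$

By Proposition 1 and $T\ge\zeta^3$, we have $c_0D/(2\sqrt T)\le a\le D$. Using (4), Jensen's inequality and (5), the integral is at most

$$\zeta\alpha\sqrt{n\big(\zeta+1+\log(6\sqrt T/c_0)\big)}\le C\alpha\sqrt{T\log(e/c_0)}.$$

Thus $\mathbb E[Q\,\mathbf 1_{\sigma_T=\tau}]\le Cc_0^2\log(e/c_0)\Gamma^2$. For a small universal $c_0$, Markov's inequality gives

$$\mathbb P(Q\ge\Gamma^2/8,\ \sigma_T=\tau)\le1/80.$$

By (10), $\mathbb P(\sigma_T<\tau)\ge1/40$. Substituting into (11) gives expected regret at least $c_0\Gamma\sqrt T/80$. ∎

## C PROOF OF THE RESULTS IN SECTION 5.1

**Lemma 4.** *If $M$ is an integer with $4\le M\le N(r)$, and $T\ge\log M$, then*

$$\mathcal R_T(\mathcal K)\ge\frac{Lr}{16}\sqrt{\frac{T\log M}n}.$$

*Proof.* Draw $U$ uniformly from $M$ points at mutual distances greater than $r$. Put $\beta=\frac12\sqrt{(\log M)/T}$. In round $t$, identify $T_{x_t}\mathcal M$ with $\mathbb R^n$ by an orthonormal frame. Let $e$ be the unit vector pointing to $U$, with $e=0$ if $U=x_t$. Draw independent signs $\xi_i$ with means $\beta e_i$, and apply Lemma 2 with $g=-\xi/\sqrt n$ and $u=U$. The expected regret of the round is at least $\beta\,\mathbb E\,d(x_t,U)/\sqrt n-\varepsilon$.

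Given $U$ and the past, the signs of one round have relative entropy at most $\sum_i\beta^2e_i^2\le\beta^2$ with respect to fair signs. So the learner's observations contain at most $T\beta^2=\frac14\log M$ nats of information about $U$. By Fano's inequality, the candidate nearest to $x_t$ differs from $U$ with probability at least $\frac34-\frac{\log2}{\log M}\ge\frac14$. Hence $\mathbb E\,d(x_t,U)\ge r/8$. Sum over $t$ and let $\varepsilon\to0$. ∎

*Proof of Proposition 2.* If $N(r)\ge4$, combine Lemma 4 with Theorem 2 and let $T\to\infty$. If $N(r)\in\{2,3\}$, use $r<D\le2\Gamma$. For the upper bound, evaluating at the parent's barycenter gives

$$\Delta_w\le\|v_{\nu_w}(b_{\mu_w})\|\le\|\nu_w\|_{(D)}.$$

Now apply Lemma 3. ∎

*Proof of Theorem 4.* Let $p$ be the center of the ball, $r=D/2$ and $k=\sqrt{|\bar\kappa|}$.

**Case 1: $kr<8$.** Here $\bar\zeta\le17$. Fix two points at distance $D$, and let each loss be the distance to one of them, chosen by a fair coin. The learner's expected loss is at least $DT/2$. The better of the two points has expected loss at most $DT/2-cD\sqrt T$.

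**Case 2: $kr\ge8$.** Lift a maximal separated subset of the unit ball of $\mathbb R^{n-1}$ to a hemisphere. This gives at least $(e^{kr/2}/2)^{n-1}\ge e^{nkr/8}$ unit vectors in $T_p\mathcal M$ at mutual distances greater than $2e^{-kr/2}$. Follow the corresponding geodesics for length $r$. By hinge comparison, any two endpoints $u,u'$ satisfy

$$\sinh\big(kd(u,u')/2\big)>e^{-kr/2}\sinh(kr)\ge\sinh(kr/2).$$

Thus Lemma 4 applies with $M=\lceil e^{nkr/8}\rceil$, for which $cn\bar\zeta\le\log M\le n\bar\zeta$.

In both cases, the bound on $\Gamma$ follows from Theorem 2 as $T\to\infty$. ∎

*Proof of Theorem 5.* By Gauss–Bonnet, the circumference of a geodesic disc has derivative in $[2\pi,2\pi+\omega]$ with respect to its radius. A disc of radius $r$ therefore has area between $\pi r^2$ and $(\pi+\omega/2)r^2$. Comparing areas gives

$$N(r)\le\big(1+\tfrac\omega{2\pi}\big)(3D/r)^2\qquad(r\le D).$$

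Proposition 2 yields the upper bound.

For the lower bound, let $M\ge2$ be an integer with $M\pi<\omega$. Choose a disc $B(p,r_0)$ with total absolute curvature greater than $M\pi$. Cut it by $M$ rays from $p$ into sectors, each with total absolute curvature greater than $\pi$. Let $u_1,\dots,u_M$ lie on these rays at distance $3r_0$ from $p$.

Each segment $u_iu_j$ meets the disc. Otherwise the triangle $pu_iu_j$ would contain a whole sector, whereas a geodesic triangle has total absolute curvature at most $\pi$. Hence $d(u_i,u_j)\ge4r_0$, and Proposition 2 gives $\Gamma(B(p,3r_0))\ge cr_0\sqrt{\log M}$. Together with $\Gamma\ge D/2$, this proves the claim. ∎

*Proof of Corollary 1.* We have $N(r)\le(CD/r)^2$ for $r\le D$. For $r\ge4$, this follows by projecting onto the segment. For $r<4$, it follows because the $3$-neighborhood of the segment has area $O(D)$. Proposition 2 gives $\Gamma=O(D)$.

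The lower bound for R-OGD is the argument of Fukushima et al. (2026, Appendix B). That argument uses the feasible set only through a diameter and a perpendicular chord through its midpoint. It requires $T\ge\max\{2,\zeta\}$, that the chord have half-length at least $D/\sqrt{2\zeta T}$, and that projection map the chord's geodesic line onto the chord. The tube has such a chord of half-length $1$, and $D/\sqrt{2\zeta T}\le1$ because $T\ge\zeta\ge D$. ∎

## D PROOF OF THEOREM 6

### D.1 Products of Hyperbolic Planes

**Lemma 5.** *If the curvature lies in $[-1,0]$ and $o\in\mathcal M$, then every tree with root $\mu$ has energy at most*

$$\int\big(d^2(o,u)+\sqrt6\,d^3(o,u)\big)\,d\mu(u).$$

*Proof.* Let $(w_i)$ be a uniform path in the tree, draw $U$ from its leaf, and put $Z=d(o,U)$. Define $Y_i=\max_{j\le i}\mathbb E[Z^2\mid w_j]^{1/2}$ and $Y_{-1}=0$.

At the node $w=w_i$, both children satisfy $F_{\mu_{w\pm}}(b_{\mu_w})\le2V(\mu_w)\le2Y_i^2$. By (G3) and Cauchy–Schwarz, (8) holds with $h=1+\sqrt2Y_i$. So the energy is at most $\mathbb EZ^2+\sqrt2\,\mathbb E\sum_iY_i\theta_{w_i}$.

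We have $\mathbb E[\sum_{j\ge i}\theta_{w_j}\mid w_i]\le V(\mu_{w_i})\le\mathbb E[Z^2\mid w_i]$. Summation by parts gives

$$\mathbb E\sum_iY_i\theta_{w_i}=\mathbb E\sum_i(Y_i-Y_{i-1})\sum_{j\ge i}\theta_{w_j}\le\mathbb E\big[Z^2\max_iY_i\big].$$

By Hölder's inequality and Doob's inequality in $L^{3/2}$, this is at most $\sqrt3\,\mathbb EZ^3$. ∎

Apply Lemma 5 to each marginal of a tree on $\mathcal K_{p,R}$. Since $R\ge m^{1/p}$,

$$\Gamma^2\le\max_{\|\lambda\|_p\le R}\big(\|\lambda\|_2^2+\sqrt6\|\lambda\|_3^3\big)\le Cm^{\max\{0,1-3/p\}}R^3.$$

The set contains a disc of radius $R$ in one factor, and also a product of $m$ discs of radius $Rm^{-1/p}$. Theorem 4 and Proposition 1 give the matching lower bound.

### D.2 Matrices: Geometric Facts and the Upper Bound

Write $B\cdot x=BxB^\top$. The Schatten distances $d_p(x,u)=\|\log(x^{-1/2}ux^{-1/2})\|_p$ are metrics that are invariant under this action and convex along geodesics (Bhatia, 2003). For $z\perp e_1$, let $A_z=I+ze_1^\top$. These shears satisfy $A_zA_{z'}=A_{z+z'}$. We need three facts.

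**(M1)** Suppose $u$ has orthonormal eigenvectors $\psi_i$ and eigenvalues $e^{\lambda_i}$. The Hessian of $\frac12d^2(\cdot,u)$ at $I$ is the quadratic form

$$W\mapsto\sum_{i,j}\chi(\lambda_i-\lambda_j)\langle\psi_i,W\psi_j\rangle^2,\qquad\chi(t)=\tfrac t2\coth\tfrac t2.$$

This is the standard Jacobi field formula, since the curvature operator along the geodesic to $u$ is parallel with eigenvalues $-(\lambda_i-\lambda_j)^2/4$. In particular, the Hessian at any $x$ is at most $1+d_\infty(x,u)$.

**(M2)** Let $x=\Lambda\Lambda^\top$ be the Cholesky factorization, with $\Lambda$ lower triangular. Then $\Lambda^{-1}A_z\Lambda=A_{\bar z}$, where $\bar z=\Lambda_{11}\Lambda^{-1}z\perp e_1$. Put $\|z\|_x=\|\bar z\|=(x_{11}z^\top x^{-1}z)^{1/2}$. A $2\times2$ computation gives

$$d(x,A_z\cdot x)=2\sqrt2\operatorname{arsinh}(\|z\|_x/2)\le\sqrt2\|z\|_x.$$

Also, $\|z\|_y\le e^{d(x,y)}\|z\|_x$, because $e^{-d(x,y)}x\preceq y\preceq e^{d(x,y)}x$.

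**(M3)** Put $\beta_i(x)=2\log\Lambda_{ii}$, and let $x'$ be the leading $2\times2$ block of $x$. Then

$$d^2(x,u)\ge d^2(x',u')+\sum_{i\ge3}(\beta_i(x)-\beta_i(u))^2\ge\|\beta(x)-\beta(u)\|^2.$$

Indeed, the speed of a curve is $\|\Lambda^{-1}\dot x\Lambda^{-\top}\|_F$. This matrix has diagonal $\dot\beta$, and the norm of its leading block is the speed of $x'$.

For the upper bound, take $h=2+2R$ in (8). Points of $\mathcal K_{p,R}$ are within $d_\infty$-distance $2R$ of one another, so the step $v_\mu(b)/h$ has $d_\infty$-length at most $1$. By (M1), the Hessian along this step is at most $h$, which verifies (8). Summing (9) gives

$$\Gamma^2\le(2+2R)\,m^{1-2/p}R^2.$$

### D.3 Matrices: The Lower Bound

**The tree.** Put

$$\rho=R/2,\qquad s=Rm^{-1/p}/200,\qquad q=\lceil e^{7s/2}\rceil,\qquad\delta=e^{-s/4}/\sqrt q\le e^{-2s}.$$

Then $\rho\ge100s$. By taking $C_0$ large, we may assume that $s$ exceeds any given constant and that $mR\le e^{s/100}$.

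Take independent fair signs $\xi_1,\dots,\xi_m$ and $\epsilon_{jl}$, for $2\le j\le m$ and $1\le l\le q$. Put $z_1=0$, $z_j=\delta\sum_l\epsilon_{jl}$ and

$$U=A_z\cdot\operatorname{diag}\big(e^{\rho\xi_1},e^{s\xi_2},\dots,e^{s\xi_m}\big).$$

We always have $\|z\|\le2\sqrt m\,e^{3s/2}$. All singular values of $A_z$ equal $1$, except for a reciprocal pair in $[e^{-2s},e^{2s}]$. Hence $d_p(I,U)\le8s+\rho+m^{1/p}s\le R$, so $U$ is feasible.

The tree consists of the conditional laws of $U$ as signs are revealed. In stage $j=2,\dots,m$, reveal $\xi_j$ and then $\epsilon_{j1},\dots,\epsilon_{jq}$. The sign $\xi_1$ is never revealed. Fix a stage and a history with $\xi_j=-1$. We prove two claims about the splits that reveal the signs $\epsilon_{jl}$.

- **(a)** Their expected total variance drop is at least $cs^2$.
- **(b)** Each of them satisfies $\Delta_w^2\ge cR\,\theta_w$.

Since $\mathbb P(\xi_j=-1)=1/2$, summing over the stages then gives energy at least $cmRs^2\asymp m^{1-2/p}R^3$, as required.

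**Normalization.** Remove the revealed part of $z$ by a shear, and rescale coordinates $2,\dots,j-1$. Both operations are isometries. Each measure in the stage becomes the law of

$$u=A_z\cdot\operatorname{diag}(e^a),\qquad a=(\rho\xi_1,0,\dots,0,-s,s\xi_{j+1},\dots,s\xi_m).\tag{12}$$

Here $z$ now denotes the unrevealed part. It is independent of $a$, is supported on coordinates $j,\dots,m$, and satisfies $\mathbb E\|z\|^2\le me^{-s/2}$.

Put $V_j=\rho^2+(m-j)s^2$. For a law $\mu$ of the form (12), (M3) gives $V(\mu)\ge V_j$. By (M2),

$$F_\mu(I)\le\mathbb E\big(\|a\|+\sqrt2\|z\|\big)^2\le V_j+s^2+1.$$

It follows from (1) that

$$d(I,b_\mu)\le s+1.\tag{13}$$

**Proof of (a).** At the end of the stage, $z_j=0$ in (12). Evaluate $F_\mu$ at the diagonal matrix with $j$th entry $e^{-s}$ and other entries $1$. The preceding estimate gives $V(\mu)\le V_j+1$.

We show that $V(\mu)\ge V_j+cs^2$ just after $\xi_j=-1$ is revealed. Swap coordinates $2$ and $j$. By (M3), it suffices to prove $\mathbb E\,d^2(x',u')\ge\rho^2+cs^2$ for every $x'\in\mathbb S^2_{++}$, where

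$$x'=A_{te_2}\cdot\operatorname{diag}(e^{\beta_1},e^{\beta_2}),\qquad u'=A_{z_je_2}\cdot\operatorname{diag}(e^{\rho\xi_1},e^{-s}).$$

Again by (M3),

$$d^2(x',u')\ge(\beta_1-\rho\xi_1)^2+(\beta_2+s)^2.\tag{14}$$

The right side has mean $\rho^2+\beta_1^2+(\beta_2+s)^2$. This is enough if $|\beta_1|+|\beta_2+s|\ge s/4$.

Otherwise $\beta_1-\beta_2\ge3s/4$. The variable $z_j$ is symmetric, with $\mathbb Ez_j^2=e^{-s/2}$ and $\mathbb Ez_j^4\le3e^{-s}$. By Paley–Zygmund, the event

$$\{\xi_1=1,\ |z_j-t|\ge\tfrac12e^{-s/4}\}$$

has probability at least $3/64$. On this event, transform $x'$ to $I$ by its inverse Cholesky factor. The $(2,2)$ entry of the transformed $u'$ is at least

$$e^{\rho-\beta_2}(z_j-t)^2\ge e^{\rho-\beta_1+s/5}.$$

Thus $d(x',u')\ge\rho-\beta_1+s/5$. Since $\rho\ge100s$, the left side of (14) then exceeds the right side by at least $s^2$. This gives the variance bound at the start of the stage, and (a) follows by telescoping.

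**Proof of (b).** After normalization, the two children are the images of one law $\mu$ of the form (12) under $A_{\pm\delta e_j}$. Put $b=b_\mu$ and $\ell=\delta\|e_j\|_b$. By (13) and (M2), $\ell\le e^{1-s}$.

The children's barycenters are at distance at most $2\sqrt2\ell$. Evaluate the parent's function $F$ at one of them, and use the Hessian bound $1+2R$ on the feasible set. This gives

$$\theta_w\le\tfrac12(1+2R)\cdot8\ell^2\le12R\ell^2.$$

It remains to show $\Delta_w\ge cR\ell$. Since $R\ell\le1$, we may assume $\Delta_w\le1/2$. Let $x$ attain $\Delta_w$, and put $y=A_{-\delta e_j}\cdot x$ and $\tilde y=A_{\delta e_j}\cdot x$. Then

$$\|v_\mu(y)\|+\|v_\mu(\tilde y)\|\le2\Delta_w\le1,\tag{15}$$

so both points lie within distance $1$ of $b$.

Let $\Lambda$ be the Cholesky factor of $y$. By (M2), $\tilde y=\Lambda A_{\bar z}A_{\bar z}^\top\Lambda^\top$ for some $\bar z\perp e_1$ with $2\ell/e\le\|\bar z\|\le2e\ell$. The geodesic from $y$ to $\tilde y$ is $\gamma(t)=\Lambda e^{tW}\Lambda^\top$, where

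$$W=\log(A_{\bar z}A_{\bar z}^\top)=\bar ze_1^\top+e_1\bar z^\top+O(\|\bar z\|^2),\qquad\|W\|_F\le\sqrt2\|\bar z\|.$$

The error constant is universal because the computation takes place in a plane.

Fix $t\in[0,1]$ and put $B=\Lambda e^{tW/2}$. Since $d(I,\gamma(t))\le s+2$, the singular values of $B$ lie in $[e^{-s},e^s]$. Under $\mu$, the event $\{\xi_1=-1,\ \|z\|\le1\}$ has probability at least $1/4$. On this event, the identity $A_{-z}^\top e_1=e_1$ gives

$$(B^{-1}\cdot u)^{-1}=e^\rho\phi\phi^\top+E,\qquad\phi=B^\top e_1=\Lambda_{11}e^{tW/2}e_1,\qquad0\preceq E\preceq e^{4s}I.$$

The largest eigenvalue of this matrix is at least $e^{\rho-2s}$, and all others are at most $e^{4s}$. The logarithmic gap is therefore at least $\rho/2$. The top unit eigenvector $\psi$ has a component of norm at most $e^{6s-\rho}$ orthogonal to $\phi$. As $W$ is also exponentially small, $\psi$ lies within $1/100$ of $\pm e_1$. Hence

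$$\|(I-\psi\psi^\top)W\psi\|\ge\|\bar z\|/2.$$

The isometry $B^{-1}$ sends $\gamma(t)$ to $I$ and $\dot\gamma(t)$ to $W$. By (M1), the second derivative of $\frac12d^2(\gamma(t),u)$ is at least $\rho\|\bar z\|^2/8$ on the event above. It is nonnegative elsewhere, so

$$\frac{d^2}{dt^2}\,\tfrac12F_\mu(\gamma(t))\ge\rho\|\bar z\|^2/32.$$

Integrating over $[0,1]$ and using (15) gives

$$\rho\|\bar z\|^2/32\le\|W\|_F\big(\|v_\mu(y)\|+\|v_\mu(\tilde y)\|\big)\le2\sqrt2\,\|\bar z\|\,\Delta_w.$$

Thus $\Delta_w\ge cR\ell$. This proves (b) and completes the proof of Theorem 6. ∎

### D.4 Justification of Remark 1

For $\xi\in\{\pm1\}^m$, let $u_\xi=I+(e^R-1)\xi\xi^\top/m$. For $i\ne j$, let $x$ be diagonal with entries $e^{-R/2}$ in positions $i,j$ and $1$ elsewhere. All these matrices lie in $\mathcal K_{2,R}$. Put $X=\log(x^{-1/2}u_\xi x^{-1/2})$. By symmetry, $X_{ij}=\xi_i\xi_j\,\vartheta$ for a number $\vartheta$ independent of $\xi$.

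To bound $\vartheta$, take $\xi=(1,\dots,1)$ and $e_\pm=(e_i\pm e_j)/\sqrt2$. Then $Xe_-=(R/2)e_-$. With $\phi=x^{-1/2}\xi$, we have $e^X\succeq I+(e^R-1)\phi\phi^\top/m$. Operator monotonicity of the logarithm gives

$$\langle e_+,Xe_+\rangle\ge\frac{2e^{R/2}}{2e^{R/2}+m}\Big(\frac{3R}2-\log m\Big)\ge R.$$

So $\vartheta\ge R/4$. The entry $X_{ij}$ is a surrogate loss based at $x$, with gradient norm at most $1$. Disjoint pairs $(i,j)$ give $\lfloor m/2\rfloor$ such losses whose signs the comparator can choose independently. Repeating each one $\lfloor T/\lfloor m/2\rfloor\rfloor$ times and applying Khintchine's inequality gives Rademacher complexity $\Omega(R\sqrt{mT})$ for $T\ge m$. ∎
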